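# CAN LINKED BINARY FEEDBACK CALIBRATE ITS OWN DEPENDENCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator's answers can be associated because preferences differ across evaluators or because one answer influences another. Existing certificates of ranking disagreement exclude the second explanation by assuming conditional independence or a known dependence budget. We show that the data can exclude it. Assume only that each answer has its logistic probability, and allow arbitrary dependence. If evaluators differ only in decisiveness on three reference stimuli, one observable statistic measures residual dependence up to a constant factor, for any distribution of bounded utilities on the other stimuli. It remains a valid upper bound if the references fail. We characterize this self-calibration property by an inequality for mixtures of Bradley–Terry models. Without references, $d$-dimensional heterogeneity near a strict ranking of $N$ stimuli is generically self-calibrating exactly when $N\ge d+2$, and always self-calibrating exactly when $N\ge 2d+2$. With $K$ evaluators, $m$ answers per pair and unknown dependence $b$, a test that is valid under all dependence detects disagreement of amplitude $\max\{\sqrt b,m^{-1/2},K^{-1/2}\}$. This rate is minimax.

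## 1 Introduction

Repeated judgments are the usual evidence that preferences differ across a population, but this evidence is ambiguous. Someone who keeps choosing A over B may prefer A, or may have chosen it once by chance and stayed with it. Anonymous (2026) makes the ambiguity exact for logistic comparisons. In their three-stimulus benchmark, one shared ranking with dependent answers reproduces the full response law of a divided population. Their test therefore takes a *dependence budget* as an input, and they leave its calibration from data open. Can the answers themselves bound the dependence between them?

Our running example adds a *ladder* to the stimuli of interest: three references on which evaluators differ only in decisiveness, such as three doses of one defect. Suppose that sessions are long and answers nearly independent, so that each session reveals a Bradley–Terry matrix. A rival explanation must group sessions into types, and the average matrix of each group must again be Bradley–Terry. On the ladder, averaging different levels of decisiveness breaks the additivity of log-odds, so each group has a single level. At a fixed level, the probabilities that another stimulus beats the top and bottom references lie on a strictly concave curve. Each group therefore has a single utility for that stimulus, and the rival explanation is the original one.

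The first result turns this argument into a general and stable principle, which we call *self-calibration*. Dependence can be measured when the variance of a population is controlled by the distance of its pooled probabilities from the Bradley–Terry model. Away from triple ties, this condition is also necessary.

The second result finds designs that satisfy the condition. One ladder suffices for arbitrary heterogeneity on any number of other stimuli. In linear reward models, enough randomly drawn stimuli suffice. For local heterogeneity of a given dimension, we determine exactly how many stimuli are needed, both generically and in the worst case.

The third result is a certificate with no budget. Its level holds for every shared-ranking population and every dependence mechanism. Its power adapts to the dependence actually present, and matching lower bounds hold in dependence, session length and number of evaluators.

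## 2 Setup and Observation Regime

There are $N\ge3$ stimuli. Utilities lie in $\mathbb U=\{v\in\mathbb R^N:\sum_i v_i=0\}$, with Euclidean norm $|\cdot|$. Let $\mathcal E$ be the set of pairs $i<j$, and put

$$\phi(t)=\tanh(t/2),\qquad x_{ij}(v)=\phi(v_i-v_j),\qquad \mathcal M=\overline{x(\mathbb U)}\subset[-1,1]^{\mathcal E}.$$

Arrays indexed by $\mathcal E$ are extended by $y_{ji}=-y_{ij}$. We use $\langle y,z\rangle=|\mathcal E|^{-1}\sum_e y_ez_e$, so the cube has diameter 2, and write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

Each evaluator answers each pair $m$ times. A *model* is any joint law of utilities $V\in\mathbb U$ and answers $D=(D_{e,l})\in\{-1,1\}^{\mathcal E\times[m]}$ with

$$\mathbb E[D_{e,l}\mid V]=x_e(V).\tag{1}$$

Nothing else is assumed about the answers. We observe $D$ for $K$ iid evaluators. Define the session average and its *dispersion* by

$$W_e=\frac1m\sum_l D_{e,l},\qquad \sigma^2=\mathbb E\|W-x(V)\|^2 .$$

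If $\bar c$ is the average conditional covariance between two answers to the same pair, then

$$\sigma^2=\frac{1-\mathbb E\|x(V)\|^2}{m}+\Big(1-\frac1m\Big)\bar c .$$

Thus $\sigma^2$ measures dependence to within $2/m$. Following Anonymous (2026), a model has *budget* $b$ if every centred conditional product moment of two or more distinct answers is at most $b$ in absolute value. In that case $\sigma^2\le b+1/m$.

Fix a set of *target* stimuli, possibly all $N$. For an ordering $\pi$ of the targets, let $\mathcal C_\pi$ be the closed cone of utilities that respect it, and let $\mathcal M_\pi=\overline{x(\mathcal C_\pi)}$. The null $H_0$ consists of all models in which $V\in\mathcal C_\pi$ almost surely for some $\pi$. It has no budget. The *disagreement amplitude* $\varepsilon$ is given by

$$\varepsilon^2=\min_\pi\mathbb E\operatorname{dist}(x(V),\mathcal M_\pi)^2 ,$$

and vanishes exactly on $H_0$.

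A *class* is a nonempty compact convex set $S\subset\mathbb U$. A model is *on* $S$ if $V\in S$ almost surely. Constants $c,C>0$ may depend on $N$ and $S$. They never depend on $m$, $K$, $b$ or the model.

## 3 Self-Calibration

Two models with the same answer law can be realized on one probability space with the same $D$. We ask how far apart their utilities can be when one model is on $S$ and the other is unrestricted.

**Theorem 3.1 (Self-calibration criterion).** *For a class $S$, consider the following properties.*

*(a) Stability. Whenever $(V,D)$ is a model on $S$ with dispersion $\sigma^2$ and $(\tilde V,D)$ is any model,*
$$\mathbb E\|x(V)-x(\tilde V)\|^2\le C\sigma^2 .$$

*(b) Observable dispersion. There is a continuous function $\Psi$, independent of $m$, with $\mathbb E\Psi(W)\ge\sigma^2$ in every model and $\mathbb E\Psi(W)\le C\sigma^2$ in every model on $S$.*

*(c) Aggregation gap. Every random $V\in S$ satisfies*
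$$\operatorname{Var}x(V)\le C\operatorname{dist}(\mathbb Ex(V),\mathcal M).$$

*(d) Calibration field. There is a Lipschitz map $\xi:\mathcal M\to\mathbb R^{\mathcal E}$ with*
$$\langle\xi(y),\,y-x(s)\rangle\ge\|y-x(s)\|^2\qquad(y\in\mathcal M,\ s\in S).\tag{2}$$

*Then (c)$\Leftrightarrow$(d)$\Rightarrow$(b)$\Rightarrow$(a). If no point of $S$ has three equal coordinates, all four are equivalent.*

We call $S$ *self-calibrating* if (c) holds. The statistic in (b) is

$$\Psi(w)=\max_{y\in\mathcal M}\big\{2\langle\xi(y),w-y\rangle+\|w-y\|^2\big\}.\tag{3}$$

Choosing $y=x(V)$ shows that its mean is at least $\sigma^2$, because the linear term has mean zero by (1). Inequality (2) prevents any other $y$ from doing much better. The main work is to construct $\xi$ from (c), and to construct exact counterfeits when (c) fails (Appendices A.1–A.2).

**Implication and scope.** If answers are conditionally independent, (a) places every rival explanation within $O(m^{-1/2})$ of the true response probabilities in root mean square. The rival may use any utilities and any dependence. The class $S$ is needed only for the bound in (b) to be tight.

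## 4 Calibration Geometry

**Three references suffice.** Condition (c) involves only pooled probabilities, so it can be checked by convexity.

**Theorem 4.1 (Ladder).** *Suppose that, for some $\gamma\in(0,1)$, every $v$ in the class $S$ satisfies*
$$v_1>v_3,\qquad v_1-v_2=\gamma(v_1-v_3).$$
*Then $S$ is self-calibrating.*

Decisiveness and the other $N-3$ utilities may have any joint law on $S$. For instance, the tied benchmark of Anonymous (2026) has one stimulus whose utility is proportional to decisiveness. Adding two more, at distinct levels, creates a ladder. By Theorem 3.1(a), no shared ranking can then counterfeit the benchmark once $m\ge C\varepsilon^{-2}$, however much dependence it uses.

Self-calibration survives small changes in the stimuli, so a ladder need not be designed.

**Corollary 4.2 (Linear rewards).** *Let $\mathcal B\subset\mathbb R^d$ be compact and convex with $0\notin\mathcal B$. Draw features $f_1,\dots,f_N$ independently from a law whose support contains a nonempty open set. The class of centred vectors $(\vartheta\cdot f_i)_{i\le N}$, $\vartheta\in\mathcal B$, is self-calibrating with probability at least $1-(d+2)(1-p)^N$, where $p>0$ does not depend on $N$.*

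**How many stimuli are needed?** Call a subspace $\mathcal L\subset\mathbb U$ *self-calibrating at $s$* if some closed ball of positive radius about $s$ in $s+\mathcal L$ is self-calibrating.

**Theorem 4.3 (Sharp dimension thresholds).** *Let $s$ have distinct coordinates, and let $1\le d\le N-1$.*

*(i) Almost every $d$-dimensional subspace is self-calibrating at $s$ if and only if $N\ge d+2$.*

*(ii) Every $d$-dimensional subspace is self-calibrating at $s$ if and only if $N\ge 2d+2$.*

*If $s$ has ties but at least $2d+2$ distinct coordinates, every $d$-dimensional subspace is still self-calibrating at $s$.*

The obstruction is a utility covariance whose leading effect on pooled probabilities equals that of a deterministic utility shift. We show that the least rank of a nonzero such covariance is exactly $\lfloor N/2\rfloor$, at every strict ranking. Apart from terms supported on one stimulus, its factors are rational functions of $e^{s_i}$. Counting zeros gives the lower bound, and placing poles between consecutive stimuli attains it (Appendix A.4).

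**Implication and scope.** On three stimuli, even one-dimensional heterogeneity can fail to self-calibrate. A class with nonempty interior always fails, by (i) with $d=N-1$. Two references with varying decisiveness impose no linear constraint, so the number three in Theorem 4.1 is minimal. Theorem 4.1 and Corollary 4.2 are global, whereas Theorem 4.3 is local.

## 5 A Budget-Free Test and Its Boundary

Let $L\ge1$ bound both the norm and the Lipschitz constant of $\xi$, and put $\lambda=1/(48L^2)$. With $W^{(k)}$ the session average of evaluator $k$, define

$$T_\pi(w)=\min_{y\in\mathcal M_\pi}\langle\xi(y),y-w\rangle,\qquad\text{and reject if}\quad \min_\pi\prod_{k=1}^K\{1+\lambda T_\pi(W^{(k)})\}\ge\frac1\alpha .\tag{4}$$

To allow for imperfect references, put $\tau^2=\mathbb E\operatorname{dist}(x(V),x(S))^2$.

**Theorem 5.1 (Certificates under arbitrary dependence).** *Let $S$ be self-calibrating and $\alpha,\beta\in(0,1)$.*

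*(i) There is a statistic $\hat\sigma^2$ such that, in every model,*
$$\Pr(\sigma^2\le\hat\sigma^2)\ge1-\alpha,\qquad \mathbb E|\hat\sigma^2|\le C\Big\{\sigma^2+\tau^2+\frac{\log(e/\alpha)}K\Big\}.$$

*(ii) Test (4) has level $\alpha$ on all of $H_0$. It has power at least $1-\beta$ in every model with*
$$\varepsilon^2\ge C\Big\{\sigma^2+\tau^2+\frac1K\log\frac e{\alpha\beta}\Big\}.\tag{5}$$

*(iii) There is one level-$\alpha$ test, not depending on $S$, that has this power for every self-calibrating $S$, with $\log\{eK/(\alpha\beta)\}$ replacing the logarithm in (5).*

The test in (iii) does not need to know the features, the spacing of a ladder, or which stimuli form one.

Say that $S$ *crosses a simple tie* if it contains a segment $\{s+tq:|t|\le t_0\}$, $t_0>0$, where the only tie in $s$ is between two targets $i,j$, and $q_i-q_j=1$.

**Theorem 5.2 (Unknown-budget boundary).** *Let $S$ cross a simple tie, and let $\alpha+\beta<1$. There is $c>0$, depending also on $\alpha,\beta$, with the following property. For all $m,K\ge1$ and $b\in[0,1]$, every level-$\alpha$ test of $H_0$ has power below $1-\beta$ at some model on $S$ with budget $b$ and*
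$$\varepsilon^2\ge c\,(b+m^{-1}+K^{-1}).$$
*If $S$ is also self-calibrating, the minimax boundary is therefore*
$$\varepsilon_*\asymp\max\{\sqrt b,\ m^{-1/2},\ K^{-1/2}\},\tag{6}$$
*and test (4) attains it for all $b$ simultaneously.*

The first two lower bounds are exact counterfeits of the whole answer array (Appendix A.6). Their null and alternative have the same pooled probabilities, so unlinked labels cannot separate them at any sample size.

**Implication and scope.** The lower bounds $\sqrt b$ and $K^{-1/2}$ hold even if $b$ is known and imposed on the null. Once $m^{-1}\le b+K^{-1}$, knowing the budget therefore improves only the constant. The boundary $\max\{\sqrt b,K^{-1/4}\}$ of Anonymous (2026) needs only two or three answers, but assumes a known budget and a symmetric near-tie family. Boundary (6) is uniform over all utility laws on $S$, and shows that a budget-free guarantee requires longer sessions.

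## 6 Related work

Anonymous (2026) is the closest work. We take from it the null, the marginal-preserving dependence model and the calibration question. Other recent analyses of linked comparisons assume conditional independence. Saravanan et al. (2026) identify persistent disagreement from the covariance of repeats. Aiyer & Shao (2026) determine how many repeats are needed to rank by mean utility. Yu et al. (2026) estimate consensus, sensitivity and low-rank disagreement. To our knowledge, no earlier result gives a data-driven dependence bound or a minimax certificate under (1) alone.

Separating heterogeneity from dependence is an old problem (Heckman, 1981). In item response theory, Ip (2002) builds dependent models that preserve marginal response curves, and Ip (2010) shows that dependence can be empirically indistinguishable from additional latent dimensions. The essential independence of Stout (1990) assumes that average conditional covariances vanish. Theorem 5.1(i) checks a condition of that kind. General identification theorems use conditionally independent measurements (Allman et al., 2009; Hu & Schennach, 2008). Nonlinearity identifies errors-in-variables models with independent errors (Schennach & Hu, 2013), and continuously varying known covariates identify mixed logit (Fox et al., 2012). Makur & Singh (2025) test whether comparison probabilities are Bradley–Terry. Our condition (c) relates the failure of that fit to latent variance.

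Several tools are borrowed. Equation (1) is a martingale constraint (Strassen, 1965), and $\xi$ plays the role of its multiplier in martingale transport and persuasion duality (Beiglböck et al., 2013; Dworczak & Kolotilin, 2024). The full-rank covariance in Lemma A.3 is suggested by random effects that preserve logistic form (Cardell, 1997; Wang & Louis, 2003). Lemma A.5 is related to Loewner matrices (Bhatia & Sano, 2009) and to rational functions with real critical points (Eremenko & Gabrielov, 2002). Its pole equations are of Stieltjes' electrostatic type. Our tests use standard product and mixture martingales (Robbins, 1970; Waudby-Smith & Ramdas, 2024).

## 7 Implications, limitations, and conclusion

**Consequences for data collection.** A study can add three graded references, compare them with each other and with the targets, and report $\hat\sigma^2$ in place of an assumed budget. Poor references or strong memory reduce power but cannot raise the error rate of the certificate.

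**Limits of the results.** The marginal model (1) is essential. With unrestricted marginals, a single type explains every answer law. If conditional means depart from (1) by at most $\delta$ in expected norm, subtracting $L\delta$ from $T_\pi$ preserves the level. A session-long shift in utilities with logistic answers counts as part of $V$. We bound average dependence, which is what the test needs, and not its supremum over types. The constants are not explicit, and we make no claim of computational efficiency.

The logistic formula itself is used only in Theorems 4.3 and 5.2 and in the implication (a)$\Rightarrow$(c). All other proofs apply to any known smooth odd bijection $\phi:\mathbb R\to(-1,1)$ with $\phi'>0$ and $(\log\phi')''<0$, including probit.

Dependence that preserves response probabilities cannot imitate every kind of heterogeneity. Three suitable references are enough to separate the two, and ranking disagreement can then be certified at the optimal rate without a supplied budget.

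## A PROOFS

Table 1: Guide to the proofs.

| Result | Main step | Location |
|---|---|---|
| Theorem 3.1 | Glue local fields; build counterfeits from matched means | A.1–A.2 |
| Theorem 4.1, Corollary 4.2 | Apply Jensen's inequality twice; perturb the design | A.3 |
| Theorem 4.3 | Find the least rank of a balanced covariance | A.4 |
| Theorem 5.1 | Bound two moments of (3) and (4) | A.5 |
| Theorem 5.2 | Couple an alternative to a shared ranking | A.6 |

The derivative $x'(v)$ is injective on $\mathbb U$. We have $x(\mathbb U)=\mathcal M\cap(-1,1)^{\mathcal E}$, and $x^{-1}$ is the restriction of the smooth map $y\mapsto(N^{-1}\sum_{j\ne i}\phi^{-1}(y_{ij}))_i$ on the open cube. In particular, $x$ is bi-Lipschitz on compact sets.

A vector is *normal at $v$* if it is orthogonal to the range of $x'(v)$. Let $\Pi_v$ project onto the normal vectors, and put $J_v=x'(v)\{x'(v)^*x'(v)\}^{-1}$. Both are smooth in $v$, and $\langle J_vk,x'(v)h\rangle=k\cdot h$.

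### A.1 Construction of calibration fields

For $n$ normal at $s$, write $Q_{s,n}(h)=-\tfrac12\langle n,x''(s)[h,h]\rangle$.

**Lemma A.1 (Local field).** *Suppose $Q_{s,n}$ is positive definite on a subspace $\mathcal L$. There are an open ball $U$ about $s$ and constants $\Lambda,c>0$ with the following property. Let $\mathcal L'$ be sufficiently close to $\mathcal L$, let $P'$ project onto its orthogonal complement, and let $a\in\mathbb U$. Then*
$$\zeta(v)=\Pi_vn+\Lambda J_vP'(v-a)$$
*satisfies $\langle\zeta(v),x(v)-x(u)\rangle\ge c\|x(v)-x(u)\|^2$ for $v\in U$ and $u\in U\cap(a+\mathcal L')$.*

*Proof.* For large $\Lambda$, the form $Q_{s,n}(h)+\Lambda|P'h|^2$ is positive definite on $\mathbb U$ when $\mathcal L'=\mathcal L$. It is then uniformly so for nearby $\mathcal L'$. Put $h=u-v$, so that $P'(v-a)=-P'h$. Taylor expansion at $v$ gives
$$\langle\zeta(v),x(v)-x(u)\rangle=Q_{s,n}(h)+\Lambda|P'h|^2+O(\operatorname{diam}(U)|h|^2).$$
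Choose $U$ small and use that $x$ is Lipschitz. □

**Lemma A.2 (Global field).** *If $S$ satisfies (c), then $RS$ has a calibration field for every linear map $R:\mathbb U\to\mathbb U$ close to the identity. The field can be chosen in the linear span of a countable family of Lipschitz fields that depends only on $N$.*

*Proof.* *Normal vectors.* Fix $s\in S$ and a random $V\in S$, and let $z=x(s)-\mathbb Ex(V)$. Mix the law of $V$, with weight $t$, and the point mass at $s$. The mixture's response vector has variance $t\,\mathbb E\|x(s)-x(V)\|^2-t^2\|z\|^2$. Its mean $x(s)-tz$ is within $t\|\Pi_sz\|+O(t^2)$ of $\mathcal M$. Letting $t\downarrow0$ in (c) gives
$$\mathbb E\|x(s)-x(V)\|^2\le C\|\Pi_sz\|=\max\{\langle n,z\rangle:n\text{ normal at }s,\ \|n\|\le C\}.$$
As the law of $V$ varies, $(z,\mathbb E\|x(s)-x(V)\|^2)$ ranges over a compact convex set. The minimax theorem yields one normal $n_s$, with $\|n_s\|\le C$, such that
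$$\langle n_s,x(s)-x(u)\rangle\ge\|x(s)-x(u)\|^2\qquad(u\in S).\tag{7}$$
Let $\mathcal L$ be the direction space of $S$. If $s$ is relatively interior, expanding (7) gives $Q_{s,n_s}(h)\ge\|x'(s)h\|^2$ on $\mathcal L$. If $s$ is a relative boundary point, take $n_s$ to be a subsequential limit of the normals at interior points tending to $s$. Normality, (7) and the bound on $Q$ pass to the limit.

*Patches.* We claim that each $y_0\in\mathcal M$ is interior to a closed ball $B$, with rational centre and radius, for which the following holds. For $R$ near the identity there is a Lipschitz field $\zeta_B$ on $B\cap\mathcal M$ with
$$\langle\zeta_B(y),y-x(u)\rangle\ge c_B\|y-x(u)\|^2\qquad(y\in B\cap\mathcal M,\ u\in RS),\tag{8}$$
where $c_B>0$. The right side is bounded, so a positive lower bound on the left side always suffices.

If $y_0\notin x(S)$, then $y_0\notin\operatorname{conv}x(S)$, since by (c) any law with mean $y_0$ has zero variance. A strictly separating constant vector gives (8) by continuity.

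If $y_0=x(s)$ with $s\in S$, apply Lemma A.1 with $n=n_s$, $\mathcal L'=R\mathcal L$ and $a=Rs$. This handles $u\in U$. Let $U'$ be the concentric open ball of half the radius. For $R$ near the identity, every $u\in RS\setminus U$ equals $Ru_0$ with $u_0\in S\setminus U'$. At $(v,R)=(s,I)$ the field equals $n_s$, and (7) bounds the left side of (8) away from zero on this compact set. The bound persists for nearby $(v,R)$. Taking $B$ small and inside the open cube proves the claim.

*Gluing.* Cover $\mathcal M$ by the interiors of finitely many such balls, and let $\chi_B(y)=\operatorname{dist}(y,B^c)$. A large multiple of $\sum_B\chi_B\zeta_B$ is Lipschitz and satisfies (2) for $RS$.

Each $\zeta_B$ is constant or has the form $x(v)\mapsto\Pi_vn+J_v(Av+k)$ with $A$ linear. For each rational ball these fields span a finite-dimensional space. Bases of these spaces, multiplied by $\chi_B$, form the countable family. □

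### A.2 Proof of the self-calibration criterion

Lemma A.2 proves (c)$\Rightarrow$(d). For the converse, let $y\in\mathcal M$ be nearest to $\mu=\mathbb Ex(V)$. Then
$$\operatorname{Var}x(V)\le\mathbb E\|y-x(V)\|^2\le\langle\xi(y),y-\mu\rangle\le L\operatorname{dist}(\mu,\mathcal M).\tag{9}$$

*Proof that (d)$\Rightarrow$(b).* The lower bound was shown after (3). Let $X\in x(S)$, $w=X+\eta$ and $y=X+h\in\mathcal M$. By (2) and the Lipschitz bound,
$$\langle\xi(y),y-w\rangle\ge\|h\|^2-L\|h\|\|\eta\|-\langle\xi(X),\eta\rangle.\tag{10}$$
The expression maximized in (3) is therefore at most
$$2\langle\xi(X),\eta\rangle-\|h\|^2+2(L+1)\|h\|\|\eta\|+\|\eta\|^2 .$$
Maximizing over $\|h\|$ gives
$$\Psi(X+\eta)\le2\langle\xi(X),\eta\rangle+5L^2\|\eta\|^2.\tag{11}$$
For a model on $S$, take $X=x(V)$. The linear term has mean zero, so $\mathbb E\Psi(W)\le5L^2\sigma^2$. □

*Proof that (b)$\Rightarrow$(a).* Both models have the same $W$, so $\mathbb E\|W-x(\tilde V)\|^2\le\mathbb E\Psi(W)\le C\sigma^2$. Apply the triangle inequality. □

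For necessity we must realize a prescribed pooled mean by a concentrated population. For a symmetric operator $\Sigma$ on $\mathbb U$, put $\ell_{ij}(\Sigma)=(\mathbf e_i-\mathbf e_j)^\top\Sigma(\mathbf e_i-\mathbf e_j)$. The values $\ell_{ij}=\ell_{ji}$, $i<j$, can be prescribed freely and determine $\Sigma$ through $u^\top\Sigma u=-\frac12\sum_{i,j}u_iu_j\ell_{ij}$. Define
$$\mathcal A_v(h,\Sigma)_{ij}=\phi'(v_i-v_j)\big\{h_i-h_j-\tfrac12x_{ij}(v)\ell_{ij}(\Sigma)\big\}.$$
Let $Z$ have independent fair signs as coordinates in an orthonormal basis of $\mathbb U$. Since $\phi''=-\phi\phi'$ and $Z$ is symmetric, Taylor expansion gives
$$\mathbb E\,x(v+th+\sqrt t\,\Sigma^{1/2}Z)=x(v)+t\mathcal A_v(h,\Sigma)+O(t^2),\tag{12}$$
uniformly over bounded $v$, $h$ and $\Sigma\succeq0$.

**Lemma A.3 (Matching a nearby mean).** *Let $s$ have no three equal coordinates. There are $r_0,C>0$ such that, for $v$ near $s$ and $r=\|\mu-x(v)\|\le r_0$, some finitely supported $\tilde V$ satisfies $\mathbb Ex(\tilde V)=\mu$ and $|\tilde V-v|\le C\sqrt r$.*

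*Proof.* The map $\mathcal A_s$ is onto. Indeed, the tied pairs are disjoint, so $h$ can fit their coordinates, and the $\ell_{ij}$ can then fit the rest. Hence $\mathcal A_v$ has a uniformly bounded right inverse $B_v$ for $v$ near $s$.

Define $\Sigma_v$ by setting, for $i\ne j$ and $u=v_i-v_j$,
$$\ell_{ij}=u\coth(u/2)=2+4\sum_{k\ge1}\Big\{1-\frac1{1+u^2/(2\pi k)^2}\Big\},$$
with value 2 at $u=0$. The function $1/(1+u^2)$ is a characteristic function, hence positive definite. The constant 2 contributes the identity operator, so $\Sigma_v\succeq I$. Also $\mathcal A_v(v/2,\Sigma_v)=0$.

Choose $\rho>0$ so that $(h,\Sigma)=(v/2,\Sigma_v)+B_vz$ has $\Sigma\succeq0$ whenever $\|z\|\le2\rho$. The case $r=0$ is trivial, so put $t=r/\rho>0$. The mean in (12) equals $x(v)+t\{z+\operatorname{err}(z)\}$, where $\operatorname{err}$ is continuous and has norm at most $\rho$ if $r_0$ is small. The map $z\mapsto(\mu-x(v))/t-\operatorname{err}(z)$ sends the ball of radius $2\rho$ into itself. A Brouwer fixed point gives $\tilde V$. □

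**A common answer law.** Let $V,\tilde V$ be independent with $\mathbb Ex(V)=\mathbb Ex(\tilde V)=\mu$, and suppose that
$$\Theta=x(V)+x(\tilde V)-\mu\tag{13}$$
lies in the cube. Given $(V,\tilde V)$, draw all answers independently with means $\Theta_e$. Then $(V,D)$ and $(\tilde V,D)$ both satisfy (1), and the first has dispersion at most $\operatorname{Var}x(\tilde V)+1/m$.

*Proof that (a)$\Rightarrow$(c) without triple ties.* Letting $m\to\infty$ in this construction, (a) gives
$$\operatorname{Var}x(V)\le C\operatorname{Var}x(\tilde V)\tag{14}$$
for every such pair with $V\in S$.

Suppose (c) fails. Take $V_k\in S$ with $\operatorname{Var}x(V_k)>kr_k$, where $r_k=\operatorname{dist}(\mathbb Ex(V_k),\mathcal M)$. Then $r_k\to0$. Along a subsequence, $V_k$ converges in law to some $V\in S$ with $\mathbb Ex(V)\in x(\mathbb U)$. Applying (14) with a constant $\tilde V$ shows that $V$ is a constant $s\in S$.

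The points of $\mathcal M$ nearest to $\mathbb Ex(V_k)$ therefore tend to $x(s)$. Lemma A.3 supplies $\tilde V_k$ with the same pooled mean as $V_k$ and support of diameter $O(\sqrt{r_k})$. For large $k$, (13) lies in the cube, because $x(S)$ is a compact subset of its interior. Now (14) gives $\operatorname{Var}x(V_k)\le Cr_k$, a contradiction. □

### A.3 Ladders and linear rewards

*Proof of Theorem 4.1.* Write $p\oplus z=\phi(\phi^{-1}(p)+\phi^{-1}(z))$. Let $V\in S$, $\mu=\mathbb Ex(V)$ and $r=\operatorname{dist}(\mu,\mathcal M)$. Points $y\in x(\mathbb U)$ satisfy $y_{ij}\oplus y_{jk}=y_{ik}$, and $\mu$ lies in a fixed compact subset of the open cube. Hence
$$|\mu_{ij}\oplus\mu_{jk}-\mu_{ik}|\le Cr.\tag{15}$$
The function $\psi=(\log\phi')'$ is odd and strictly decreasing.

*Decisiveness.* Put $h_\gamma(z)=\phi(\gamma\phi^{-1}(z))$. Then $h_\gamma'(\phi(t))=\gamma\phi'(\gamma t)/\phi'(t)$, whose logarithmic derivative $\gamma\psi(\gamma t)-\psi(t)$ is positive for $t>0$. Thus $h_\gamma''>0$ on $(0,1)$, and likewise $h_{1-\gamma}''>0$.

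The variable $z=x_{13}(V)$ lies in a compact subinterval of $(0,1)$, with $x_{12}(V)=h_\gamma(z)$ and $x_{23}(V)=h_{1-\gamma}(z)$. Jensen's inequality gives
$$\mu_{12}\ge h_\gamma(\mu_{13})+c\operatorname{Var}z,\qquad \mu_{23}\ge h_{1-\gamma}(\mu_{13}).$$
The operation $\oplus$ has positive partial derivatives, and $h_\gamma(\mu_{13})\oplus h_{1-\gamma}(\mu_{13})=\mu_{13}$. By (15), $\operatorname{Var}z\le Cr$.

*Other stimuli.* For $i\notin\{1,3\}$ put $p=x_{i1}(V)$, so that $x_{i3}(V)=p\oplus z$. At $p=\phi(u)$ and $z=\phi(t)$ we have $\partial_p(p\oplus z)=\phi'(u+t)/\phi'(u)$. Its logarithmic derivative in $u$ is $\psi(u+t)-\psi(u)<0$. Thus $\partial_p^2(p\oplus z)$ is uniformly negative on a compact rectangle containing all values of $(p,z)$. For small $c$ and large $C$, the function $p\oplus z+cp^2-Cz^2$ is concave there. Jensen's inequality and (15) give
$$c\operatorname{Var}p\le\mu_{i1}\oplus\mu_{13}-\mu_{i3}+C\operatorname{Var}z\le C'r.$$
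Finally, $x(V)$ is a Lipschitz function of $(x_{i1}(V))_{i\ne1}$, which proves (c). □

*Proof of Corollary 4.2.* Choose $u$ with $\vartheta\cdot u>0$ on $\mathcal B$. In the open set, choose $d+2$ distinct points that affinely span $\mathbb R^d$, three of them on a line with direction $u$. Their class is self-calibrating by Theorem 4.1.

The linear map $G$ from $\vartheta$ to their centred utilities is injective. A nearby configuration has a map $G'=RG$ with $R$ near the identity. By Lemma A.2 and (9), there are $d+2$ disjoint balls such that any choice of one point from each is spanning and self-calibrating. Let $p>0$ be the least probability of these balls.

With the stated probability, every ball contains a stimulus. Restrict to $d+2$ such stimuli. The full vector $x(V)$ is a Lipschitz function of its restriction, because the restriction determines $\vartheta$. Restriction increases the distance to the Bradley–Terry set by at most a constant factor. Hence (c) passes to all $N$ stimuli. □

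### A.4 Balanced covariances and the dimension thresholds

Call $\Sigma$ *balanced at $s$* if there is $\nu\in\mathbb R^N$ with
$$x_{ij}(s)\,\ell_{ij}(\Sigma)=\nu_i-\nu_j\qquad\text{for all }i,j.\tag{16}$$
Equivalently, $\Pi_s\mathcal A_s(0,\Sigma)=0$.

**Lemma A.4 (Local criterion).** *A subspace $\mathcal L$ is self-calibrating at $s$ if and only if no nonzero balanced $\Sigma\succeq0$ has range in $\mathcal L$.*

*Proof.* Given such a $\Sigma$, take $V=s+\sqrt t\,\Sigma^{1/2}Z$. Then $\operatorname{Var}x(V)\asymp t$, while (12) puts $\mathbb Ex(V)$ within $O(t^2)$ of $\mathcal M$. So (c) fails on every ball.

Otherwise, consider the vectors $\Pi_s\mathcal A_s(0,\Sigma)$ with $\Sigma\succeq0$ of trace one and range in $\mathcal L$. They form a compact convex set that misses zero. Separation gives a normal $n$ having negative inner product with all of them. Since $\mathcal A_s(0,hh^\top)=\frac12x''(s)[h,h]$, the form $Q_{s,n}$ is positive definite on $\mathcal L$.

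Apply Lemma A.1 with $a=s$. For $V$ in a small enough ball about $s$ in $s+\mathcal L$, any point of $\mathcal M$ nearest to $\mathbb Ex(V)$ lies in $x(U)$. The calculation (9), using the local field, gives (c). □

**Lemma A.5 (Least balanced rank).** *If $s$ has distinct coordinates, the least rank of a nonzero balanced $\Sigma\succeq0$ is $\lfloor N/2\rfloor$.*

*Proof.* Put $w_i=e^{s_i}$, so that $x_{ij}(s)=(w_i-w_j)/(w_i+w_j)$. Products of vectors are coordinatewise, $1$ is the all-ones vector, and $(a\wedge a')_{ij}=a_ia'_j-a_ja'_i$. We use Cartan's lemma: if the $a_k$ are linearly independent and $\sum_ka_k\wedge a_k'=0$, then $a'_k=\sum_lM_{kl}a_l$ for a symmetric matrix $M$.

*Normal form.* Let $\Sigma\succeq0$ be balanced with rank $d\ge1$. Write $\ell_{ij}=\sum_g(g_i-g_j)^2$, where $g$ runs over a list of $d$ vectors that are independent modulo constants. We may add constants to these vectors and apply orthogonal transformations to the list. With $\rho=\sum_gg^2$, multiplying (16) by $w_i+w_j$ gives the equivalent identity
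$$2\sum_g(wg)\wedge g=\{w(\rho-\nu)\}\wedge1+w\wedge(\rho+\nu).\tag{17}$$

If $w$ lies in the span of the list modulo constants, arrange that one member is $c_0w$ with $c_0\ne0$. Otherwise set $c_0=0$. The remaining members $g_1,\dots,g_{d'}$ are independent modulo $\operatorname{span}(1,w)$.

Modulo that span, (17) reads $\sum_k(wg_k)\wedge g_k=0$. Apply Cartan's lemma in the quotient and diagonalize the symmetric matrix. This gives real $t_k$ with $(w-t_k)g_k\in\operatorname{span}(1,w)$. After subtracting a constant from each $g_k$,
$$(w-t_k)g_k=c_k1 .\tag{18}$$

For any list of this form, (17) becomes
$$1\wedge\Big\{2\sum_{k\ge1}c_kg_k+w(\rho-\nu)\Big\}=w\wedge\{\rho+\nu+2c_0^2w^2\}.$$
By Cartan's lemma again, this holds exactly when the two expressions in braces equal $2r-pw$ and $p+2qw$ for some scalars $p,q,r$. Eliminating $\nu$, the list is balanced if and only if
$$\sum_{k\ge1}c_kg_k+w\rho+c_0^2w^3=r+qw^2\quad\text{for some }q,r.\tag{19}$$

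*Counting zeros.* If $c_k=0$ with $k\ge1$, then (18) shows that $g_k$ is supported on one index, which we call exceptional. Let $d_0$ be the number of such $k$. If $c_k\ne0$, then $t_k$ differs from every $w_i$. At every nonexceptional index, (19) says that $H(w_i)=r+qw_i^2$, where
$$H(z)=\sum_{k\ge1:\,c_k\ne0}c_k^2\frac{2z-t_k}{(z-t_k)^2}+2c_0^2z^3.$$

If $c_0$ and all $c_k$ vanish, then $w\rho=r+qw^2$ with $\rho\ne0$. Thus $r+qz^2$ is not identically zero and has at most one positive root. This gives $N\le d+1$.

Otherwise,
$$\frac{H'(z)}{2z}=-\sum_{k\ge1}\frac{c_k^2}{(z-t_k)^3}+3c_0^2z\tag{20}$$
is strictly increasing between poles. Let $d_+$ count the $k\ge1$ with $c_k\ne0$ and $t_k>0$. The poles divide $(0,\infty)$ into at most $d_++1$ intervals. By Rolle's theorem, $H(z)-r-qz^2$ has at most two zeros in each. Therefore
$$N\le d_0+2d_++2,\qquad d_0+d_+\le d .$$
If $d_+<d$, this gives $N\le2d+1$. If $d_+=d$, then $c_0=0$ and $d_0=0$, and (20) is positive on the first interval and negative on the last. It can equal $q$ on at most one of them, so the other contains at most one zero. Again $N\le2d+1$. In all cases $d\ge\lfloor N/2\rfloor$.

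*Attaining the bound.* Let $N=2d+1$ and relabel so that $w_1<\dots<w_N$. For $t$ in the box $\prod_{k=1}^d[w_{2k},w_{2k+1}]$, put
$$a=\sum_i\frac1{w_i}-\sum_k\frac2{t_k}.$$
This is positive because $2/t_k\le1/w_{2k-1}+1/w_{2k}$. In the interior of the box, define
$$\Phi_k(t)=\sum_i\frac1{t_k-w_i}+\frac a{1+at_k}-\frac2{t_k}-\sum_{l\ne k}\frac2{t_k-t_l}.$$
The function $(t_k-w_{2k})(w_{2k+1}-t_k)\Phi_k(t)$ extends continuously to the box. It is positive on the face $t_k=w_{2k}$ and negative on the opposite face. The Poincaré–Miranda theorem gives an interior $t$ at which all $\Phi_k$ vanish. For this $t$, let
$$F(z)=\frac{(1+az)\prod_i(z-w_i)}{z^2\prod_k(z-t_k)^2}.$$
The residue at $0$ vanishes by the choice of $a$. The residue at $t_k$ vanishes because $\Phi_k(t)=0$. Hence
$$F(z)=a+\frac{a_0}{z^2}-\sum_k\frac{a_k}{(z-t_k)^2}.$$
For $k\ge1$ we have $a_k>0$, because an odd number of the $w_i$ exceed $t_k$.

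Set $c_0=0$, $c_k=\sqrt{a_kt_k}$ and $g_k=c_k/(w-t_k)$. Then
$$H(z)=\sum_{k\ge1}a_k\Big\{\frac{z^2}{(z-t_k)^2}-1\Big\}.$$
Since $F(w_i)=0$, we get $H(w_i)=aw_i^2+a_0-\sum_{k\ge1}a_k$, which is (19). This covariance is balanced and has rank at most $d$. All its $\ell_{ij}$ with $i\ne j$ are positive, because $g_1$ has distinct coordinates.

For $N=2d$, add one artificial stimulus, apply the construction, and delete that stimulus. □

*Proof of Theorem 4.3.* Part (ii) follows from Lemmas A.4 and A.5, since $d<\lfloor N/2\rfloor$ is equivalent to $N\ge2d+2$.

If $s$ has ties, restrict a balanced $\Sigma\succeq0$ of rank at most $d$ to one stimulus from each level. With at least $2d+2$ levels, Lemma A.5 makes the restriction zero. So $\ell_{ij}=0$ whenever $s_i\ne s_j$. The triangle inequality for $\sqrt{\ell_{ij}}$ then gives $\Sigma=0$.

For (i), the case $d=N-1$ fails by Lemma A.5. For each $\nu\in\mathbb U$, let $\Sigma(\nu)$ be the symmetric operator solving (16), and define the polynomial
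$$P(u)=\det\{\nu\mapsto\Sigma(\nu)u\},\qquad u\in\mathbb U.$$
At $u=\mathbf e_1-\mathbf e_2$, the equation $\Sigma(\nu)u=0$ gives $\ell_{12}=0$ and $\ell_{1k}=\ell_{2k}$ for $k\ge3$. Thus $\nu_1=\nu_2$ and
$$(\nu_1-\nu_k)\{1/x_{1k}(s)-1/x_{2k}(s)\}=0,$$
so $\nu=0$. Hence $P$ is not the zero polynomial, and almost every hyperplane $u^\perp$ contains the range of no nonzero balanced operator. For $d\le N-2$, a uniformly random $d$-dimensional subspace can be drawn inside a uniformly random hyperplane. Lemma A.4 completes the proof. □

### A.5 Confidence bound and tests

*Proof of Theorem 5.1.* In an arbitrary model, let $X$ be a measurably chosen point of $x(S)$ nearest to $x(V)$. Put $\eta=W-X$. By (1),
$$\omega^2:=\mathbb E\|\eta\|^2=\sigma^2+\tau^2 .$$

For $s\in S$ and $y\in\mathcal M$, (2) gives $\langle\xi(x(s)),y-x(s)\rangle\ge-L\|y-x(s)\|^2$. Taking $y=x(s\pm th)$ and $t\to0$ shows that $\xi(x(s))$ is normal at $s$. Taylor expansion and compactness then bound this inner product in absolute value by $C\|y-x(s)\|^2$. Consequently,
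$$|\mathbb E\langle\xi(X),\eta\rangle|=|\mathbb E\langle\xi(X),x(V)-X\rangle|\le C\tau^2.\tag{21}$$

*(i)* On the cube, $|\Psi|\le8L$ and $\Psi$ is $(2L+4)$-Lipschitz. By (3) and (11), $\Psi(X)=0$. With (11) and (21), this gives
$$\sigma^2\le\mathbb E\Psi(W)\le C\omega^2,\qquad\mathbb E\Psi(W)^2\le C\omega^2 .$$
Put $\lambda_0=1/(16L)$, $Y_k=\Psi(W^{(k)})+\lambda_0\Psi(W^{(k)})^2$, and
$$\hat\sigma^2=\frac1K\sum_kY_k+\frac{\log(1/\alpha)}{\lambda_0K}.$$
Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, we have $\mathbb Ee^{\lambda_0(\sigma^2-Y_k)}\le1$. Markov's inequality for the product over $k$ gives coverage. Also $0\le\mathbb EY_k\le C\omega^2$ and $\mathbb EY_k^2\le C\omega^2$. The average of the $Y_k$ thus has expected absolute value at most $C(\omega^2+\omega/\sqrt K)\le C'(\omega^2+1/K)$.

*(ii)* We have $|\lambda T_\pi|\le1/24$. If $V\in\mathcal C_\pi$, then $T_\pi(W)\le\langle\xi(x(V)),x(V)-W\rangle$, which has mean zero. The product for this $\pi$ has mean at most one, and Markov's inequality gives level $\alpha$.

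For power, fix $\pi$ and put $\delta=\operatorname{dist}(X,\mathcal M_\pi)$ and $a^2=\mathbb E\delta^2$. Then $a\ge\varepsilon-\tau$. By (10),
$$T_\pi(W)\ge\tfrac12\delta^2-\tfrac12L^2\|\eta\|^2-\langle\xi(X),\eta\rangle .$$
Inequality (2) also gives $T_\pi(W)\ge-L\|\eta\|$. Choosing $y$ nearest to $X$ gives $T_\pi(W)\le L(\delta+\|\eta\|)$. If $\varepsilon^2\ge C\omega^2$ with $C$ large, these bounds and (21) yield
$$a\ge\varepsilon/2,\qquad\mathbb ET_\pi\ge a^2/4,\qquad\mathbb ET_\pi^2\le3L^2a^2 .$$
Using $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$,
$$\mathbb E(1+\lambda T_\pi)^{-1}\le1-\lambda a^2/8\le e^{-\lambda\varepsilon^2/32}.$$
Hence, for every $A>0$,
$$\Pr\Big[\min_\pi\prod_k\{1+\lambda T_\pi(W^{(k)})\}<A\Big]\le N!\,A\,e^{-K\lambda\varepsilon^2/32}.\tag{22}$$
Take $A=1/\alpha$.

*(iii)* Enumerate the family in Lemma A.2 as $\zeta_1,\zeta_2,\dots$. Let $\mathsf P$ be the law of $\sum_{j\le n}G_j\zeta_j$, where $n\ge1$ has probability $2^{-n}$ and the $G_j$ are independent standard normal variables. Let $T_\pi^\zeta$ be the statistic in (4) with $\zeta$ in place of $\xi$. Reject if, for every $\pi$,
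$$\int_{\|\zeta\|_\infty\le1/4}\prod_k\{1+T^\zeta_\pi(W^{(k)})\}\,d\mathsf P(\zeta)\ge\frac1\alpha .$$
All factors are at least $1/2$. The level argument in (ii) did not use (2), so it applies to each $\zeta$, and then to the integral.

For a self-calibrating $S$, choose $\xi$ in the span of $\zeta_1,\dots,\zeta_n$. We have $\|\lambda\xi\|_\infty\le1/48$. The fields within uniform distance $1/(8K)$ of $\lambda\xi$ lie in the domain of integration and have prior mass at least $cK^{-n}$. For them, $|T_\pi^\zeta-\lambda T_\pi|\le1/(4K)$. Their products are therefore at least $(1-1/(2K))^K\ge1/2$ times the product in (4). Apply (22) with $A=2K^n/(c\alpha)$. □

### A.6 Matching lower bounds

*Proof of Theorem 5.2.* For $0<p\le1/2$ and small $t>0$, let $V=s-tq$ with probability $p$, and $V=s+tq$ otherwise. Then $x_{ij}(V)=\mp\phi(t)$. Every ordering disagrees with one of the two types on this pair, so
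$$\varepsilon^2\ge p\,\phi(t)^2/|\mathcal E|\ge cpt^2.\tag{23}$$

Put $\mu=\mathbb Ex(V)$ and $v=\mathbb EV=s+(1-2p)tq$. Taylor expansion at $v$ gives $\|\mu-x(v)\|\le Cpt^2$. Lemma A.3 supplies a finitely supported $\tilde V$ with
$$\mathbb Ex(\tilde V)=\mu,\qquad|\tilde V-v|\le C\sqrt p\,t .$$
Fix $p$ small enough that $\tilde V_i>\tilde V_j$. For small $t$, all the strict inequalities of $s$ persist, so $\tilde V$ has a single strict ranking. Every coordinate of $x(V)-\mu$ and of $x(\tilde V)-\mu$ is at most $C_1t$ in absolute value. It suffices to prove each of the three lower bounds separately.

*Dependence.* Take $t=c\sqrt b$ and use construction (13). Given $V$, the centred product moment of $k\ge2$ distinct answers is the mean of a product of $k$ coordinates of $x(\tilde V)-\mu$. Its absolute value is at most $(C_1t)^k\le b$. The same holds with $V$ and $\tilde V$ exchanged. We obtain a null and an alternative, both with budget $b$, that have the same answer law. By (23), $\varepsilon^2\ge cb$, and power is at most $\alpha$.

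*Session length.* Take $t=c/\sqrt m$, and let the answers be conditionally independent given $V$. Define
$$R_e=\operatorname{sign}(W_e-x_e(V))-\mathbb E[\operatorname{sign}(W_e-x_e(V))\mid V],\qquad \kappa_e=\mathbb E|W_e-x_e(V)| .$$
The variable $Y=W_e-x_e(V)$ has $\mathbb EY^2\ge c/m$ and $\mathbb EY^4\le C/m^2$. Hölder's inequality gives $\kappa_e\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c'/\sqrt m$, uniformly for small $t$. Conditional independence and exchangeability of repeats give
$$\mathbb ER_f=0,\qquad\mathbb E[D_{e,l}R_f]=\kappa_e\mathbf 1\{e=f\}.\tag{24}$$

Let $G$ be the mass function of $\tilde V$. Couple $\tilde V$ to $(V,D)$ by
$$\Pr(\tilde V=u\mid V,D)=G(u)\Big\{1+\sum_f\frac{x_f(u)-\mu_f}{\kappa_f}R_f\Big\}.$$
These numbers sum to one because $\sum_uG(u)x(u)=\mu$. They are nonnegative when the constant in $t$ is small, since $|R_f|\le2$. By (24), the marginal law of $\tilde V$ is $G$, and
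$$\mathbb E[D_{e,l}\mid\tilde V=u]=\mu_e+\{x_e(u)-\mu_e\}=x_e(u).$$
Thus $(\tilde V,D)$ is a null model with exactly the answer law of the independent alternative. By (23), $\varepsilon^2\ge c/m$, and power is again at most $\alpha$.

*Number of evaluators.* Now fix $t>0$, take $p=(1-\alpha-\beta)/(2K)$, and use conditionally independent answers. Compare with the null concentrated at $s+tq$. The two samples can be coupled to agree with probability at least $1-Kp$. Power is therefore at most $\alpha+Kp<1-\beta$, while (23) gives $\varepsilon^2\ge c/K$.

Choosing the largest of $b$, $1/m$ and $1/K$ proves the lower bound. The upper bound in (6) is Theorem 5.1(ii) with $\tau=0$ and $\sigma^2\le b+1/m$. □
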